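# The Throughput Limit of Efficient Frequency Domain Packet Scheduling with MIMO under Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Frequency Domain Packet Scheduling (FDPS) with one MIMO mode per user is hard to approximate in a single transmission time interval (TTI). This alone need not cost throughput: on a static channel, a simple scheduler that reuses past decisions is throughput optimal. We determine what is possible when the channel is drawn afresh in every TTI and the scheduler has polynomial memory and polynomial time per TTI, with no constraint on delay. For every channel law we characterize the stabilizable rates, up to polynomial overhead and an arbitrarily small margin. For service functions closed under scaling, the worst-case stabilizable fraction of the capacity region equals the approximation threshold of the single-TTI problem for polynomial-size circuits. For additive rates and $K\ge2$ modes, full throughput is always attainable if and only if NP ⊆ P/poly, and for two modes the fraction equals the circuit threshold of weighted Max-SAT. Unless NP ⊆ P/poly, the fraction is at most 7/8 for two modes and is $1-1/e+\Theta(1/K)$ for $K$ modes. These upper bounds use channels that are correlated across users. A smaller constant loss persists for independent users and, given an exponentially hard one-way permutation, when all rates are independent and at most two-valued.**

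***Index Terms*—LTE downlink, frequency domain packet scheduling, MIMO mode selection, capacity region, throughput optimality, hardness of approximation.**

## I. Introduction

In every TTI, an LTE base station divides the resource blocks (RBs) of the downlink among its users. With Single-User MIMO it must also choose one mode for each user, such as transmit diversity or spatial multiplexing, and use that mode on all the RBs of the user. Xu, Yang, Ren, Lin and Shen [1] formulate this FDPS problem with general submodular profits. They prove that it is MAX SNP-hard and give an algorithm that attains a quarter of the optimum.

The single-TTI problem is a means to an end. The MaxWeight and Proportional-Fair objectives in [1] are chosen to obtain stable queues and high long-run throughput, and hardness in one TTI does not automatically limit either. Tassiulas [5] showed that on a static channel it suffices to draw a random schedule in each slot and keep the better of the new and the old one. This is throughput optimal even when MaxWeight is NP-hard. We therefore ask: *does the MIMO mode constraint cost an efficient scheduler any throughput, and how much?*

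We answer this question for fading channels and schedulers with polynomial memory and polynomial time per TTI. Delay is unrestricted.

1. **The stabilizable region.** For every channel law, it is described by the mean service vectors of small circuits that see only the current channel (Theorems 1 and 4). One scheduler attains it without knowing the law, up to polynomial overhead and any positive margin.
2. **The worst-case fraction.** For every class of service functions closed under scaling, the fraction of the capacity region that can be guaranteed equals the single-TTI approximation threshold for polynomial-size circuits (Theorem 5).
3. **Additive rates.** With one mode there is no loss. With two modes the fraction equals the circuit threshold of weighted Max-SAT. Unless NP ⊆ P/poly, it is at most $7/8$ for two modes and is $1-1/e+\Theta(1/K)$ for $K$ modes (Theorems 2 and 6).
4. **Independent fading.** A constant loss remains for independent users under the same assumption, and for fully independent rates under a cryptographic one (Theorem 3). For independent users with polynomially many channel states each, the fraction $1-1/e$ is attainable with arbitrary submodular service (Theorem 7).

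Our hard channel laws are constructed for the purpose, and we make no claim about Rayleigh fading. We do not determine the numerical value of the Max-SAT threshold, or of the single-TTI threshold for general submodular service.

Section II reviews earlier work and Section III sets up the model. Section IV proves the impossibility results, and Section V gives the matching schedulers. Section VI evaluates the bounds and Section VII concludes. The appendix states the complexity results that we quote.

## II. Related Works

Lee *et al.* [2] prove that Proportional-Fair FDPS with two modes is NP-hard and attain half of the optimum. Andrews and Zhang [3] study multi-carrier versions of MaxWeight, and Zhang *et al.* [4] add finite queues and further LTE constraints. As in [1], the hardness results in this line of work concern a single TTI.

Tassiulas and Ephremides [6] and Neely *et al.* [7] characterize the capacity region when computation is free. Lin and Shroff [8] show that approximating MaxWeight within a factor yields the same fraction of that region. Theorem 5 is a converse to this principle.

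Eryilmaz *et al.* [9] and Chaporkar and Sarkar [10] extend the randomized scheduler of [5] to fading by storing a schedule for each channel state, which can take exponential memory. Lotfinezhad *et al.* [11] analyze a family of linear-memory policies, and Yun *et al.* [12] analyze CSMA on time-varying channels. These works treat particular families of schedulers.

The closest general impossibility result is due to Shah, Tse and Tsitsiklis [13]. They show that in static interference networks, efficient computation, high throughput and *polynomial delay* are incompatible under a complexity assumption. By [5], their delay condition cannot be dropped. We know of no earlier converse for stability alone that covers all schedulers with polynomial time and memory.

Our proofs combine known tools. Sparse minimax strategies come from Lipton and Young [14], and the gap problems from Håstad [15] and Chan [16]. The limit $1-1/e$ is Feige's coverage threshold [17]. Our use of proofs of proximity is close to Drucker's work on stochastic constraint satisfaction [18] and to the universal factor graphs of Feige and Jozeph [19]. The scheduler of Section V combines enumeration of programs, in the spirit of Levin [20], with MaxWeight learning [21].

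## III. Problem Formalization

### A. System Model

There are $n$ users, $m$ RBs and $K$ modes. We call $(n,m,K)$ the *shape* of the system. A *channel state* $h$ specifies the integer amount of data $p_h(a,i,j)$ that user $i$ can receive on the RB set $a$ in mode $j$. As in [1], this function of $a$ is non-decreasing, submodular and zero on the empty set.

A state of *size* $k$ is a $k$-bit string with $n,m,K\le k$ and $p_h\le 2^k$. A *class* $\mathcal P$ is a set of states with a polynomial-time procedure that reads the shape and evaluates $p_h$. The class is *scalable* if multiplying each user's service by a given non-negative binary integer yields a state of the class, computable in polynomial time. Two examples are:

- all submodular service functions given by circuits;
- the *additive* class $\mathcal P_K$, in which $p_h(a,i,j)=\sum_{c\in a}r^c_{i,j}$ for a table of non-negative integer rates.

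A *schedule* $\sigma$ gives each user one mode and each RB to at most one user. We fix an efficient encoding under which every bit string is read as some schedule. The resulting service vector is $\mu(h,\sigma)\in\mathbb Z_{\ge0}^n$. Write $|x|=\sum_i x_i$ for $x\ge0$. The single-TTI problem is to attain

$$\mathrm{OPT}(h)=\max_\sigma|\mu(h,\sigma)|. \tag{1}$$

A *channel law* $\pi$ of size $k$ is a distribution on states of size $k$ with a common shape. The states $h_0,h_1,\dots$ are independent with law $\pi$, and $h_t$ is known when $\sigma_t$ is chosen. The queues start empty and follow

$$Q(t+1)=\big(Q(t)-\mu(h_t,\sigma_t)\big)^++A(t). \tag{2}$$

The arrival vectors $A(t)\in\{0,\dots,2^k\}^n$ are i.i.d. with mean $\lambda$ and independent of the channel. The system is *stable* if $\limsup_T T^{-1}\sum_{t<T}\mathbb E|Q(t)|<\infty$.

For a map $\phi$ from states to schedules, put $\mu_\pi(\phi)=\mathbb E_{h\sim\pi}\,\mu(h,\phi(h))$. The *capacity region* $\Lambda(\pi)$ consists of the vectors $\lambda\ge0$ dominated by a convex combination of the vectors $\mu_\pi(\phi)$. It is the closure of the set of rates that can be stabilized with unlimited computation [7].

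### B. Efficient Schedulers

The size of a Boolean circuit is its number of gates, including inputs and outputs. Gates have fan-in at most two, and we always take $s\ge k$.

*Definition 1:* A *scheduler of size $s$* is a circuit of size at most $s$. In each TTI it maps its memory, the state $h_t$ and a side input to a schedule and its next memory. The side input may be any function of the earlier channel states, the arrivals and independent random bits.

Every randomized algorithm with $\mathrm{poly}(k)$ memory and $\mathrm{poly}(k)$ time per TTI is a scheduler of polynomial size. The definition allows more. The circuit may depend on $\pi$ and $\lambda$, and the side input may summarize the queues and the entire past at unlimited computational cost. The size bound must not grow with the backlog, since otherwise a scheduler could wait until it was allowed to run exhaustive search.

*Definition 2:* Let $\mathcal C_s$ be the set of circuits of size at most $s$ whose only input is the channel state. The *computational capacity region* $\Lambda_s(\pi)$ consists of the vectors $\lambda\ge0$ dominated by a convex combination of the vectors $\mu_\pi(C)$, $C\in\mathcal C_s$.

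Each circuit in $\mathcal C_s$ has a description of $O(s\log s)$ bits, and $\Lambda_s(\pi)$ is a compact polytope. By the separating hyperplane theorem, for $\lambda\ge0$,

$$\lambda\in\Lambda_s(\pi)\iff w\cdot\lambda\le\max_{C\in\mathcal C_s}w\cdot\mu_\pi(C)\quad\text{for all }w\ge0. \tag{3}$$

We compare two constants of a class $\mathcal P$.

- The *throughput fraction* $\beta(\mathcal P)$ is the supremum of the $\beta\le1$ for which some polynomial $s$ satisfies $\beta\Lambda(\pi)\subseteq\Lambda_{s(k)}(\pi)$ for all $k$ and all laws $\pi$ of size $k$.
- The *circuit threshold* $\alpha(\mathcal P)$ is the supremum of the $\alpha\le1$ for which polynomial-size circuits find a schedule of total service at least $\alpha\,\mathrm{OPT}(h)$ for every $h\in\mathcal P$.

We write $\beta_K=\beta(\mathcal P_K)$, and $\alpha_{\rm SAT}$ for the circuit threshold of weighted Max-SAT.

### C. Additive Rates as Clauses

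A *literal* $(i,j)$ is true if user $i$ is in mode $j$. A *clause* is a disjunction of literals.

*Lemma 1:* Additive states and weighted clause systems can be converted into each other in polynomial time so that, for every choice of modes, the best total service equals the satisfied weight.

*Proof:* Given the modes, each RB is best assigned to the user with the largest rate on it. Sort the literals by their rates on one RB, $r_1\ge\dots\ge r_{nK}$, and put $r_{nK+1}=0$. For each $d$, create the clause of the first $d$ literals with weight $r_d-r_{d+1}$. The satisfied weight telescopes to the largest rate of a true literal.

Conversely, represent a clause by an RB whose rate is the clause weight for the literals of the clause and zero otherwise. ∎

## IV. Hardness Results

### A. A Converse for Every Channel Law

Everything a scheduler has learned from the past acts as a fixed advice string when a new channel state arrives.

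*Theorem 1:* For a scheduler of size $s$, the expected service vector in every TTI lies in $\Lambda_s(\pi)$. If the system is stable, then $\lambda\in\Lambda_s(\pi)$.

*Proof:* The memory and the side input at TTI $t$ are jointly independent of $h_t$. Condition on them and replace the corresponding input gates by constants. Then $\sigma_t=C(h_t)$ for a fixed $C\in\mathcal C_s$, and $h_t$ still has law $\pi$. Averaging gives the first claim.

By convexity, $\bar\mu_T=T^{-1}\sum_{t<T}\mathbb E\mu(h_t,\sigma_t)$ lies in $\Lambda_s(\pi)$. From (2),

$$\lambda\le\bar\mu_T+\mathbb EQ(T)/T .$$

Stability makes the last term tend to zero along a subsequence. Since $\Lambda_s(\pi)$ is compact and downward closed, it contains $\lambda$. ∎

*Remark 1:* Polynomially slow fading and channel prediction do not remove this limit. Suppose that each independent draw $h$ is held for several TTIs, and that at most $T_0$ TTIs pass from its first disclosure to its last use. Suppose also that the side inputs in this period carry only arrivals, random bits and other channel draws. Fix these inputs and the memory before the disclosure. Each decision on $h$ is then computed by a circuit of size $O(T_0s)$, so Theorem 1 holds with $\Lambda_{O(T_0s)}(\pi)$.

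### B. From Hard States to Hard Channel Laws

*Lemma 2 (Lipton and Young [14]):* Let $\emptyset\ne Y\subseteq\{0,1\}^\ell$, let $g:Y\times\mathcal C_s\to[0,1]$, and let $v=\min_\nu\max_C\mathbb E_{x\sim\nu}\,g(x,C)$. For $0<\delta<1$:

(a) some list of $O(\ell/\delta^2)$ circuits has average payoff at least $v-\delta$ on every $x\in Y$;

(b) on some list of $O(s\log s/\delta^2)$ points of $Y$, every circuit has average payoff at most $v+\delta$.

*Proof:* By the minimax theorem, each side has a mixed strategy that guarantees $v$. Sample from it independently. Apply Hoeffding's inequality and a union bound over the pure strategies of the other side. ∎

*Lemma 3:* Every class satisfies $\beta(\mathcal P)\le\alpha(\mathcal P)$.

*Proof:* Suppose $\beta\Lambda(\pi)\subseteq\Lambda_s(\pi)$ for all laws of size $k$. Fix a shape, and let $Y$ be the set of its states of size $k$ with $\mathrm{OPT}(h)>0$. Put $g(h,C)=|\mu(h,C(h))|/\mathrm{OPT}(h)$.

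Given a distribution $\nu$ on $Y$, let $\pi(h)$ be proportional to $\nu(h)/\mathrm{OPT}(h)$. Then

$$\mathbb E_\nu\, g(h,C)=\frac{|\mu_\pi(C)|}{\mathbb E_\pi \mathrm{OPT}(h)} .$$

By (3) with $w=\mathbf 1$, this is at least $\beta$ for some $C$. Hence $v\ge\beta$.

Run all the circuits from Lemma 2(a) and output the best schedule. This attains $(\beta-\delta)\mathrm{OPT}(h)$ on every state of the shape. There are at most $k^3$ shapes, so the combined circuit has polynomial size when $s$ is polynomial. ∎

A gap reduction gives hard laws with more structure. Suppose that a polynomial-time map sends each Boolean formula $x$ of length $\ell$ to an additive state $h_x$, whose shape and size $k\ge\ell$ depend only on $\ell$. Suppose that for some $V=V(\ell)>0$ and a constant $\gamma$,

$$\begin{aligned}V\le\mathrm{OPT}(h_x)&\le2V&&\text{if $x$ is satisfiable},\\ \mathrm{OPT}(h_x)&<\gamma V&&\text{otherwise}.\end{aligned}\tag{4}$$

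Let $\Gamma$ be either the trivial group or the group of cyclic rotations of the users. For a distribution $X$ on satisfiable formulas of length $\ell$, let $\pi_X$ be the law of $h_x$, $x\sim X$, after a uniformly random rotation from $\Gamma$.

*Lemma 4:* Assume (4), fix $0<\delta<1$, and consider the bound

$$|\mu_{\pi_X}(C)|\le(\gamma+4\delta)V\quad\text{for all }C\in\mathcal C_{s(k)}. \tag{5}$$

(a) If NP ⊄ P/poly, then for every polynomial $s$ and infinitely many $\ell$, (5) holds for some $X$ supported on $O(s\log s)$ formulas.

(b) If one-way functions secure against polynomial-size circuits exist, there is one efficiently samplable sequence of distributions $X$ such that, for every polynomial $s$, (5) holds for all but finitely many of them.

*Proof:* Say that a circuit *succeeds* on a state if it delivers at least $\gamma V$. No schedule delivers more than $2V$, so it suffices to bound the success probability by $2\delta$.

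(a) Let $Y$ be the set of satisfiable formulas of length $\ell$. Let $g(x,C)$ be the fraction of rotations of $h_x$ on which $C$ succeeds. If $v>\delta$, Lemma 2(a) gives $O(\ell)$ circuits such that, for every satisfiable $x$, one of them succeeds on some rotation of $h_x$. By (4), none succeeds when $x$ is unsatisfiable. This decides satisfiability at length $\ell$ in polynomial size.

Therefore $v\le\delta$ for infinitely many $\ell$. For these lengths, let $X$ be uniform on the list from Lemma 2(b).

(b) Let $G$ be the generator of Fact 5, with seed length $t$. By the Cook–Levin reduction, a string $z\in\{0,1\}^{2t}$ yields a formula that is satisfiable exactly when $z$ is in the image of $G$. Pad it so that its length depends only on $t$. Let $X$ be the distribution of this formula when $z$ is the output of $G$ on a uniform seed.

When $z$ is uniform instead, any circuit succeeds with probability at most $2^{-t}$. A polynomial-size circuit with success probability above $2\delta$ under $\pi_X$ would thus distinguish the output of $G$ from uniform. ∎

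### C. The Loss for Additive Rates

For a prime power $q\ge3$, define

$$\gamma_q=\frac{1-(1-1/q)^q}{1-1/q+1/q^2}. \tag{6}$$

*Theorem 2:* Let $K\ge2$. Let $\gamma>7/8$, or let $\gamma>\gamma_q$ for a prime power $3\le q\le K$. If NP ⊄ P/poly, then for every polynomial $s$ there are laws $\pi$ on $\mathcal P_K$ of arbitrarily large size $k$, each supported on $O(ks\log s)$ states, and numbers $\lambda^*>0$ with

$$\lambda^*\mathbf 1\in\Lambda(\pi),\qquad \frac{|\lambda|}{n}\le\gamma\lambda^*\quad\text{for all }\lambda\in\Lambda_{s(k)}(\pi). \tag{7}$$

If one-way functions secure against polynomial-size circuits exist, then one efficiently samplable sequence of laws satisfies (7) for every polynomial $s$, with finitely many exceptions. No support bound is claimed for that sequence.

*Proof:* We first obtain clause systems with a gap. For $7/8$, Fact 1 provides them.

For $\gamma_q$, identify $q$ of the modes with the field $\mathbb F_q$, and let

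$$H=\{(a+bu)_{u\in\mathbb F_q}:a,b\in\mathbb F_q\}.$$

This is a subgroup of $\mathbb F_q^q$ on which any two coordinates are uniform and independent. Take an instance from Fact 2 and let its variables be the users. For each constraint $(v_u,d_u)_{u\in\mathbb F_q}$ and each $c\in H$, create the clause

$$\bigvee_{u\in\mathbb F_q}\big[\text{user }v_u\text{ is in mode }d_u+c_u\big]$$

with the weight of the constraint. The clause is satisfied exactly when the view of the constraint agrees with $c$ in some coordinate.

If the view lies in $H$, its difference from $c$ runs over all functions $a+bu$. Such a function has a zero exactly when $b\ne0$ or $a=b=0$. In a yes-instance, a fraction at least $(1-\delta)(1-1/q+1/q^2)$ of the weight can therefore be satisfied.

A uniform view agrees with a fixed $c$ somewhere with probability $1-(1-1/q)^q$. In a no-instance, at most a fraction $1-(1-1/q)^q+\delta$ can therefore be satisfied. In both constructions the remaining modes occur in no clause and cannot help.

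Next we normalize. Clear denominators, and let $W_x$ be the total weight obtained from formula $x$. Choose $W=2^{\mathrm{poly}(\ell)}$ with $W\ge W_x/\delta$ for all $x$ of length $\ell$. Multiplying the weights by $\lceil W/W_x\rceil$ puts their total in $[W,(1+\delta)W]$.

Apply Lemma 1, and pad with zero rates to a common shape and size. Let $V$ be $W$ times the fraction guaranteed in yes-instances. For small $\delta$, (4) holds with a constant below $\gamma-4\delta$.

Lemma 4 with cyclic rotations now gives a law $\pi$ such that $|\lambda|\le\gamma V$ on $\Lambda_s(\pi)$. The region $\Lambda(\pi)$ is convex, is invariant under rotations, and contains a vector of total at least $V$. Hence it contains $(V/n)\mathbf 1$, and we take $\lambda^*=V/n$. ∎

Theorem 2 has two further consequences. First, the geometric mean and the minimum of a vector are at most its arithmetic mean. By Theorem 1, proportionally fair and max-min fair throughput therefore lose the same factor, even for permanently backlogged users.

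Second, a law with $D$ states has $\Lambda_s(\pi)=\Lambda(\pi)$ for $s=D\cdot\mathrm{poly}(k)$, by table lookup. The laws of Theorem 2 have only $D=O(ks\log s)$ states. For polynomial $D$, the table of [9], [10] is thus optimal in the worst case, up to a fixed polynomial factor in $k$.

### D. Independent Fading

The preceding laws correlate the users. To remove the correlation, we place the hard constraints in a static part of the channel and let the fading select which solution is wanted. Write $d(\cdot,\cdot)$ for Hamming distance.

*Lemma 5:* Let $R$ be a polynomial-time relation on pairs of $t$-bit strings, and let $\delta>0$. There are a constant $0<\kappa\le\delta$ and polynomial-time constructible 3-CNF formulas $\psi_t$, with $M=M(t)$ clauses and distinguished variables $y=(y_1,\dots,y_t)$, such that:

(a) if $R(r,x)$ holds, then $\psi_t$ has a satisfying assignment with $y=r$;

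(b) from any assignment that violates fewer than $\kappa M$ clauses, one can compute in polynomial time a pair $(r',x)\in R$ with $d(r',y)\le\delta t$.

*Proof:* Let $E$, $a$ and $\rho$ be as in Fact 4. Consider the circuit that accepts $(y,v)$ when $v=E(y,x)$ for some $x$ with $R(y,x)$. It has $N=(1+2a)t$ inputs, and it has polynomial size because it can decode $v$.

Apply Fact 3 with a constant $\delta'$ satisfying $\delta'N\le\min(\delta,2\rho)t$. This gives (a). In case (b), the pair $(y,v)$ is within distance $\delta'N$ of an accepted pair $(r',E(r',x))$. Decoding $v$ recovers $(r',x)$. Finally, decrease $\kappa$ to at most $\delta$. ∎

Call a polynomial-time family of permutations $f$ of $\{0,1\}^t$ *exponentially hard* if there is $c>0$ such that every polynomial-size circuit family inverts $f$ on a uniform target with probability at most $2^{-ct}$, for all large $t$.

*Theorem 3:* In each of the following cases there is a constant $\theta<1$ such that, for every polynomial $s$, some laws $\pi$ on $\mathcal P_2$ of arbitrarily large size $k$ satisfy $\theta\Lambda(\pi)\not\subseteq\Lambda_{s(k)}(\pi)$.

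(a) If NP ⊄ P/poly, the laws can be chosen so that only one user's channel is random. In particular, the users are independent.

(b) If an exponentially hard permutation exists, the laws can be chosen so that all rates are independent, each user has at most one random rate, and that rate is ON or OFF with equal probability.

*Proof:* In both parts the variables of $\psi_t$ are users, and each clause becomes a static RB of weight $t$ as in Lemma 1. For a choice of modes and a target $r\in\{0,1\}^t$, define

$$\mathrm{loss}=t\cdot\#\{\text{violated clauses}\}+M\cdot d(y,r). \tag{8}$$

If $\mathrm{loss}<\kappa tM$, Lemma 5(b) yields $(r',x)\in R$ with $d(r',r)\le2\delta t$.

(a) Let $t=a\ell$. Let $R(r,x)$ say that $r=E(\varphi)$ for a formula $\varphi$ of length $\ell$, and that $x$ is a padded satisfying assignment of $\varphi$. Choose $\delta$ with $2\delta a\le\rho$.

Given $\varphi$, set $r=E(\varphi)$. Add one extra user, and an RB $(i,j)$ for each $i\le t$ and $j\in\{0,1\}$. This RB has rate $M$ for user $y_i$ in mode $j$. If $j\ne r_i$, it also has rate $M$ for the extra user in both modes. Its other rates are zero.

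The RBs $(i,0)$ and $(i,1)$ together deliver $2M$ if $y_i=r_i$, and $M$ otherwise. The best total service for given modes is thus $3tM-\mathrm{loss}$.

If $\varphi$ is satisfiable, the optimum is $3tM$. Conversely, a loss below $\kappa tM$ yields a satisfiable $\varphi'$ with $d(E(\varphi'),E(\varphi))\le\rho\ell$, which forces $\varphi'=\varphi$. So (4) holds with $V=3tM$ and $\gamma=1-\kappa/4$.

Only the rates of the extra user depend on $\varphi$. Lemma 4(a), with trivial $\Gamma$ and tolerance $\kappa/48$, proves the claim for $\theta=1-\kappa/7$.

(b) Let $R(r,x)$ say that $f(x)=r$. Choose $\delta<1/4$ with $H_2(2\delta)<c$, where $H_2$ is the binary entropy. Give each user $y_i$ a private RB with rate $M$ in mode 0 and rate $2Mr_i$ in mode 1. The bits $r_i$ are independent and uniform, and all other rates are static.

Every $r$ has a preimage, so Lemma 5(a) gives $\mathrm{OPT}=tM+M(t+|r|)\le3tM$. Any schedule falls short of this optimum by at least (8).

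Put $\theta=1-\kappa/6$ and suppose $\theta\Lambda(\pi)\subseteq\Lambda_s(\pi)$. By (3), some $C\in\mathcal C_s$ has expected loss at most $\kappa tM/2$. By Markov's inequality, for at least half of all $r$ we can compute from its output a string $x(r)$ with $d(f(x(r)),r)\le2\delta t$.

To invert $f$ on a uniform target $z$, draw $\xi$ uniformly from the Hamming ball of radius $2\delta t$ about zero, set $r=z\oplus\xi$, and output $x(r)$. The string $r$ is uniform and independent of $\xi$. The output is correct when $\xi=f(x(r))\oplus r$, which has probability at least

$$\tfrac12\,2^{-H_2(2\delta)t}>2^{-ct}$$

for large $t$. Fixing the best $\xi$ gives a polynomial-size circuit, so the supposed inclusion fails for all large $t$. ∎

## V. Matching Schedulers

### A. A Universal Scheduler

We now show that the region in Theorem 1 is attainable. The scheduler compares circuits instead of schedules, because a good circuit stays good when the channel changes.

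Fix $s$ and $0<\epsilon<1$. Let the members of $\mathcal C_s$ be described by the $P=2^{O(s\log s)}$ bit strings of a fixed length. Set

$$B=2^k,\quad R=\lceil6B/\epsilon\rceil,\quad T=R^2P,\quad F=RTP,\quad G=5nB^2R^2 .$$

Time is divided into *cycles* of $G$ *frames*, each of $F$ TTIs. Service is counted as offered, whether or not the queue is empty.

**Algorithm 1** CIRCUIT-SEARCH (one cycle)

1. Set $Z\leftarrow0\in\mathbb Z^n$.
2. Repeat for $G$ frames:
   - Use each of the $P$ circuits in turn for $T$ TTIs, scoring it by the sum of $Z\cdot\mu(h_t,C(h_t))$. Retain only the best circuit so far and its score.
   - Use the best circuit for the remaining $F-TP$ TTIs.
   - With $A$ and $S$ the total arrivals and service of the frame, set $Z\leftarrow\big(Z+A+(F/R)\mathbf 1-S\big)^+$.

*Theorem 4:* Algorithm 1 uses $\mathrm{poly}(s,\log(1/\epsilon))$ memory and time per TTI. It stabilizes the system for every $\pi$ and $\lambda$ with $\lambda+\epsilon\mathbf 1\in\Lambda_s(\pi)$.

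*Proof:* The algorithm stores two circuits and $O(n)$ counters. Since $Z$ is reset in every cycle, each counter has $O(s\log s+\log(1/\epsilon))$ bits. Each TTI requires one circuit evaluation, one service evaluation and arithmetic on the counters. This gives the resource bounds.

Condition on the past at the start of a frame. Let $W=\max_CZ\cdot\mu_\pi(C)$. By (3),

$$Z\cdot\lambda+\epsilon|Z|\le W\le B|Z| .$$

The average score of a circuit estimates $Z\cdot\mu_\pi(C)$ without bias and with variance at most $B^2|Z|^2/T$. The expected largest absolute error among the $P$ estimates is at most the square root of the sum of their variances, hence at most $B|Z|/R$.

The selected circuit therefore has expected weighted service at least $W-2B|Z|/R$. It is used for a fraction $1-1/R$ of the frame, so

$$\mathbb E[Z\cdot S]\ge F\big(W-3B|Z|/R\big)\ge F\big(Z\cdot\lambda+\tfrac\epsilon2|Z|\big). \tag{9}$$

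Let $\Delta=A+(F/R)\mathbf 1-S$. Since $1/R\le\epsilon/2$, (9) gives $\mathbb E[Z\cdot\Delta]\le0$. Each coordinate of $\Delta$ has absolute value at most $2FB$. Hence $\mathbb E\|Z\|_2^2$ grows by at most $4nF^2B^2$ per frame, and at the end of the cycle

$$\mathbb EZ_i\le2FB\sqrt{nG}<GF/R .$$

The final $Z_i$ is at least the sum of the $G$ increments $\Delta_i$. It follows that the expected service of each user in a cycle strictly exceeds its expected arrivals.

The arrivals and service in different cycles are i.i.d., and the algorithm never reads $Q$. If $Q_i\ge GFB$ at the start of a cycle, no service of user $i$ is wasted in that cycle. Its queue then has a fixed negative drift. Increments over a cycle are bounded, so the drift of $Q_i^2$ is at most $b_1-b_2Q_i$ for constants $b_1,b_2>0$. Summing over cycles proves stability. ∎

The cycles are exponentially long. Algorithm 1 identifies the attainable region and is not intended for deployment.

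### B. The Exact Throughput Fraction

To apply an approximation circuit in every direction of (3), we need short integer weights. The next lemma is a nonconstructive form of a result of Frank and Tardos [22].

*Lemma 6:* For every real vector $w\ge0$ and integer $D\ge1$, there is an integer vector $\tilde w\ge0$ with entries at most $n!D^n$ such that $w\cdot u$ and $\tilde w\cdot u$ have the same sign for all $u\in\{-D,\dots,D\}^n$.

*Proof:* For these $u$, impose $x\cdot u\ge1$ when $w\cdot u>0$, and $x\cdot u=0$ when $w\cdot u=0$. The resulting polyhedron contains a large multiple of $w$ and lies in the non-negative orthant, so it has a vertex. Multiply the vertex by the absolute determinant of a defining system. Cramer's rule gives integrality and the bound. ∎

*Theorem 5:* Every scalable class satisfies $\beta(\mathcal P)=\alpha(\mathcal P)$. If polynomial-size circuits solve (1) exactly, then $\Lambda_{s(k)}(\pi)=\Lambda(\pi)$ for some polynomial $s$ and all laws $\pi$.

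*Proof:* Lemma 3 gives $\beta\le\alpha$. For the other direction, suppose that polynomial-size circuits attain a rational ratio $a/b\le1$.

Fix $w\ge0$, and take $\tilde w$ from Lemma 6 with $D=b2^k$. Let $C_w$ scale the state by $\tilde w$ and run the approximation circuit. Its size is bounded by a polynomial in $k$ that does not depend on $w$. For all $h$ and $\sigma$,

$$\tilde w\cdot\big(b\,\mu(h,C_w(h))-a\,\mu(h,\sigma)\big)\ge0 .$$

By Lemma 6, the same holds with $w$ in place of $\tilde w$. Averaging over $h$ gives $w\cdot\mu_\pi(C_w)\ge(a/b)\,w\cdot\lambda$ for every $\lambda\in\Lambda(\pi)$. Now (3) yields $(a/b)\Lambda(\pi)\subseteq\Lambda_s(\pi)$. The case $a=b$ proves the last claim. ∎

The proofs of Theorems 1, 4 and 5 use neither submodularity nor the RB structure. They apply to any single-hop system with polynomial-length schedules and efficiently computable, scalable service.

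### C. Additive Rates

*Theorem 6:* Fix $K\ge2$.

(a) Some polynomial $s$ satisfies $\Lambda_{s(k)}(\pi)=\Lambda(\pi)$ for all laws on $\mathcal P_K$ if and only if NP ⊆ P/poly. The "only if" part holds already for laws whose rates are independent fair bits.

(b) $\beta_2=\alpha_{\rm SAT}$.

(c) $\beta_K\ge1-(1-1/K)^K$.

(d) If NP ⊄ P/poly, then $\beta_K\le7/8$, and $\beta_K\le\gamma_q$ for every prime power $3\le q\le K$. Consequently $\beta_K=1-1/e+\Theta(1/K)$.

*Proof:* (a) If NP ⊆ P/poly, binary search and self-reduction solve (1) in polynomial size, and Theorem 5 applies.

Conversely, let $\pi$ be uniform on the 0/1 rate tables of a given shape. If $\Lambda_s(\pi)=\Lambda(\pi)$, some $C\in\mathcal C_s$ has $|\mu_\pi(C)|=\mathbb E\,\mathrm{OPT}(h)$. Every table has positive probability, so $C$ is optimal on all of them. By Lemma 1, this decides satisfiability.

(b) Combine Lemma 1 and Theorem 5.

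(c) We use the rounding of Goemans and Williamson [23], in the $K$-valued form that also underlies [24]. Convert the state into clauses $J$ with weights $w_J$. Solve the linear program that maximizes

$$\sum_Jw_J\min\Big(1,\sum_{(i,j)\in J}y_{ij}\Big)$$

subject to $y\ge0$ and $\sum_jy_{ij}=1$ for each user. Its value is at least $\mathrm{OPT}(h)$.

Let $\tau=(1-1/K)^K$. By concavity, $\sum_j(1-\tau^{y_{ij}})\le K(1-\tau^{1/K})=1$. Each user can therefore independently choose mode $j$ with some probability $z_{ij}\ge1-\tau^{y_{ij}}$. A clause $J$ of total $y$-mass $u$ fails with probability

$$\prod_i\Big(1-\sum_{j:(i,j)\in J}z_{ij}\Big)\le\prod_{(i,j)\in J}(1-z_{ij})\le\tau^{u}.$$

Since $1-\tau^u\ge(1-\tau)\min(1,u)$, the expected ratio is at least $1-\tau$.

For any fixed $\delta>0$, the best of polynomially many finite-precision trials attains $1-\tau-\delta$, except with probability below $2^{-k}$. Some fixed choice of the random bits then works for all states of size $k$. Apply Theorem 5.

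(d) The upper bounds follow from Theorem 2. For $K\ge4$, let $q$ be the largest power of two not exceeding $K$. Then $\gamma_q=1-1/e+O(1/K)$. The matching lower bound follows from (c) and $(1-1/K)^K\le e^{-1-1/(2K)}$. ∎

For $K=1$, giving each RB to its best user solves (1), so the full region is attainable. The loss for additive rates is thus caused entirely by mode selection.

### D. Submodular Service with Independent Users

For independent users with few states, each user can choose its mode from its own channel alone. The proof adapts the supporting-price rounding of Dobzinski and Schapira [25].

*Theorem 7:* Suppose that $h$ consists of independent parts $h^1,\dots,h^n$, where $h^i$ specifies the submodular service functions of user $i$ and takes at most $D$ values. Then, for any number of modes, $(1-1/e)\Lambda(\pi)\subseteq\Lambda_s(\pi)$ with $s=D\cdot\mathrm{poly}(k)$.

*Proof:* Fix $w\ge0$ and a schedule maximizing $w\cdot\mu$ for every state. Add the RBs of user $i$ in increasing order, and let the *bid* $b_{ic}(h)$ be $w_i$ times the marginal service of RB $c$. Bids on other RBs are zero.

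The bids sum to the optimal weighted service, and each RB has at most one positive bid. By submodularity and monotonicity, the weighted service of a user on any RB set, in its optimal mode, is at least the sum of its bids on that set.

Now let each user $i$ combine its true $h^i$ with a private independent sample of the other parts. It takes its mode and bids from the optimal schedule of that simulated state. Give each RB to the highest bidder.

The new bids are independent across users and have the original marginal laws. For an RB $c$ and a level $u\ge0$, put $x_i=\Pr[b_{ic}>u]$. Then $\sum_ix_i\le1$, so the highest new bid exceeds $u$ with probability

$$1-\prod_i(1-x_i)\ge(1-1/e)\sum_ix_i .$$

Integrating over $u$ and summing over RBs gives at least $1-1/e$ of the expected optimum.

Fix private samples for which this bound still holds. The mode and bids of a user now depend only on its $D$ possible states. Only the ranks of the bids matter, so a circuit of size $D\cdot\mathrm{poly}(k)$ implements the rule. Conclude by (3). ∎

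## VI. Numerical Evaluation

Table I evaluates Theorem 6, with rounding outward. The lower bound for two modes uses the Max-SAT algorithm of Avidor, Berkovitch and Zwick [26].

TABLE I: Throughput fraction for additive rates. Upper bounds below 1 assume NP ⊄ P/poly.

| Modes $K$ | Lower bound | Upper bound |
|---|---|---|
| 1 | 1 | 1 |
| 2 | 0.796 | 0.875 |
| 4 | 0.683 | 0.842 |
| 8 | 0.656 | 0.738 |
| 16 | 0.643 | 0.685 |
| 64 | 0.635 | 0.645 |
| $K\to\infty$ | $1-1/e$ | $1-1/e$ |

The lower bounds do not need the long cycles of Algorithm 1. They also follow from running the corresponding approximation algorithm on queue-weighted rates in every TTI, as in [8]. The upper bounds show how little any other efficient scheduler can add in the worst case.

## VII. Conclusion

Under fading, the single-TTI hardness of MIMO mode selection becomes a permanent loss of throughput. For schedulers with polynomial time and memory, and scalable service functions, the worst-case fraction of the capacity region is exactly the circuit threshold of the single-TTI problem. Knowledge of the channel law, learning and unbounded delay do not improve it. For additive rates it is the Max-SAT threshold with two modes, and it tends to $1-1/e$ with many modes unless NP ⊆ P/poly. The exact fraction for independent users remains open.

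## Appendix: Quoted Results

P/poly is the class of languages decided by polynomial-size circuits. If NP ⊆ P/poly, the polynomial hierarchy collapses [27]. NP-hardness below is under deterministic polynomial-time many-one reductions.

*Fact 1 (Håstad [15]):* For every $\delta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $7/8+\delta$ of the clauses can be satisfied.

*Fact 2 (Chan [16]):* Let $\mathbb G$ be a finite abelian group and $q\ge3$. Let $H$ be a subgroup of $\mathbb G^q$ on which every two coordinates are uniform and independent. An instance is an explicit distribution over constraints $(v_u,d_u)_{u=1}^q$, with variables $v_u$ and shifts $d_u\in\mathbb G$. The *view* of a constraint under an assignment $z$ is $(z(v_u)-d_u)_u$. For every $\delta>0$, it is NP-hard to distinguish the following cases.

- *Yes:* under some assignment, the view lies in $H$ with probability at least $1-\delta$.
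- *No:* under every assignment, the view is within total variation distance $\delta$ of uniform.

Chan proves the no-case as an arbitrarily small bound on every nontrivial character of the view. For fixed $\mathbb G$ and $q$, this gives the stated form.

*Fact 3 (proofs of proximity [28], [29]):* For every $\delta>0$ there are $\kappa>0$ and a polynomial-time map from circuits with $N$ inputs to 3-CNF formulas $\psi(z,u)$ with two properties. Every accepted input $z$ extends to a satisfying assignment. In every assignment that violates less than a fraction $\kappa$ of the clauses, $z$ is within distance $\delta N$ of an accepted input.

*Fact 4 (Justesen [30]):* There are an integer $a$, a constant $\rho>0$ and codes $E:\{0,1\}^t\to\{0,1\}^{at}$ that can be encoded, and decoded from up to $\rho t$ errors, in polynomial time.

*Fact 5 (Håstad, Impagliazzo, Levin and Luby [31]):* If one-way functions secure against polynomial-size circuits exist, there is a polynomial-time generator $G:\{0,1\}^t\to\{0,1\}^{2t}$ whose output such circuits distinguish from uniform only with negligible advantage.
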